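# Super-Halley's method with memory and the maximal order of convergence for separable systems and Urysohn equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Super-Halley's method evaluates $F$, $F'$ and $F''$ once per step, and has R-order at least $2+p$ when $F''$ is Hölder continuous with exponent $p$. We determine the highest R-order that deterministic methods with unlimited memory can obtain from these evaluations, for separable systems $f_1(x_1)+\dots+f_N(x_N)=0$ and for Urysohn integral equations. For analytic systems in $N$ unknowns, the supremum is the root $\lambda>1$ of $\frac{2}{\lambda-1}+\frac{\lambda^{N-1}}{\lambda^N-1}=1$. For integral equations whose kernels are analytic in the unknown and merely continuous in the other variables, it is $2+\sqrt3$. For finite Hölder smoothness $r>2$ in the unknown, it is found for integral equations and for systems with $N\ge (r-1)/2$. In the last two settings the maximum is attained by a version of Super-Halley's method with memory, whose semilocal convergence is proved by recurrence relations.

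## 1. Introduction

Integral equations, and the systems obtained by discretizing them or by discretizing semilinear boundary value problems, are the usual applications of third order iterative methods. Many have the Urysohn form

$$F(x)(s)=x(s)-\int_T k(s,t,x(t))\,dt=0, \tag{1}$$

where $T$ is an interval or a finite set. For these equations $F''$ is diagonal, so it costs about as much as $F'$. Methods are compared by their orders. A sequence converges to $x^*$ with R-order at least $\tau$ if $\|x_n-x^*\|\le C\theta^{\tau^n}$ for some $C>0$ and $\theta\in(0,1)$.

Super-Halley's method was studied in Banach spaces by Ezquerro and Hernández [3] and by Gutiérrez and Hernández [5]. Prashanth and Gupta [9] used recurrence relations to obtain the R-order $2+p$ under a Hölder condition on $F''$. All three of their examples have the form (1). We ask how fast any method can solve (1) from the evaluations that Super-Halley's method makes.

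For one smooth scalar equation the answer is classical. Traub's interpolatory methods with memory [10] have orders approaching $4$, and Brent, Winograd and Wolfe [1] proved that $4$ cannot be exceeded. Scalar interpolatory methods under Hölder conditions are treated in [7]. In several variables, Woźniakowski [12] showed that memory gives no gain within his class of stationary methods. Any gain depends on the position of the earlier iterates, as Jankowska's work on secant methods [6] shows. Memory has been used to exploit partial separability [4] and to approximate higher derivatives [11]. Order barriers for systems without memory are studied in [2]. None of these works determines the maximal order for (1) with more than one unknown.

For $2<r\le\infty$, define $\tau_r>1$ by

$$\tau_r=1+\sum_{i\ge0}w_i\tau_r^{-i},\qquad w_i=\min\{2,\max\{r-1-2i,\,0\}\}. \tag{2}$$

Thus $\tau_r=r$ for $r\le3$, $\tau_r=(3+\sqrt{4r-3})/2$ for $3\le r\le5$, and $\tau_\infty=2+\sqrt3=3.732\ldots$ For $1\le N<\infty$, define $\lambda_N>1$ by

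$$\lambda_N=\sum_{i\ge0}v_i\lambda_N^{-i},\qquad v_i=\begin{cases}3&\text{if $N$ divides $i$,}\\2&\text{otherwise.}\end{cases} \tag{3}$$

This is the equation in the abstract. We have $\lambda_1=4$, $\lambda_2=(3+\sqrt{21})/2=3.791\ldots$, and $\lambda_N\downarrow2+\sqrt3$.

Below, $N$ is the number of unknowns, with $N=\infty$ for integral equations. The number $r$ is the smoothness of $k$ in its last variable, and $r=\infty$ means analytic. Precise definitions are given in Section 2.

**Main theorem.** *For equation (1), the maximal R-order of deterministic methods that evaluate $F,F',F''$ at one point per step is*

1. *$\tau_r$, if $2<r\le\infty$ and $(r-1)/2\le N\le\infty$;*
2. *$\lambda_N$, if $r=\infty$ and $1\le N<\infty$.*

*In the first case the maximum is attained. In the second case every smaller order is attained.*

The weights have a simple meaning. One step reveals two derivatives of every term $f_j$, but only the sum of their values. So every old iterate contributes the square of its error to the next error, and one in every $N$ contributes the cube. The main difficulty is the upper bound in the second case, because a method may place its points badly on purpose in order to create cancellations later.

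Section 2 defines the setting and the new method, and Section 3 derives its recurrence relations. Section 4 contains the convergence theorems and Section 5 the upper bounds. Examples and conclusions follow in Sections 6 and 7.

## 2. Preliminary results

Let $T$ be either $\{1,\dots,N\}$ with the uniform probability measure, or $[0,1]$ with Lebesgue measure. Let $J$ be a bounded open interval, and let $\Omega$ be the set of $x\in C(T)$ with values in $J$. We use the maximum norm. For finite $N$, the operators (1) are exactly the separable maps $F(x)=\sum_jf_j(x_j)$ with $f_j:J\to\mathbb R^N$.

Write $r=m+1+p$, where $m\ge1$ is an integer and $p\in(0,1]$. A kernel $k(s,t,u)$ is *of class $r$* if $k,\partial_uk,\dots,\partial_u^{m+1}k$ are bounded and continuous, and $\partial_u^{m+1}k$ is $p$-Hölder in $u$, uniformly in $s$ and $t$. Continuity may fail for $t$ in a null set. For $r=\infty$ we put $m=\infty$ and require $|\partial_u^{i+1}k|\le i!\,C^{i+1}$ for all $i$.

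Perturbations $g$ of a kernel are measured by $\|g\|_{(r)}$. This is the least $C$ such that $|g|\le C$, such that $|\partial_u^{i+1}g|\le C\,i!$ for $0\le i\le m$, and, if $r<\infty$, such that the Hölder constant of $\partial_u^{m+1}g$ is at most $C\,m!$.

A *method* is any deterministic rule that chooses $x_{n+1}\in\Omega$ from the data $x_l,F(x_l),F'(x_l),F''(x_l)$, $l\le n$. Values of the kernel itself are not part of the data. A zero $x^*$ is *simple* if $F'(x^*)$ is invertible.

An order $\tau$ is *attainable* if there are a method, a starting point and a kernel of class $r$ with a simple zero, with the following property. After every perturbation of the kernel that is small enough in $\|\cdot\|_{(r)}$, the iterates converge to the perturbed zero with R-order at least $\tau$. The *maximal R-order* is the supremum of the attainable orders. This weak requirement makes the upper bounds strong. Our methods work near every simple zero of every operator in the class.

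We now define the new method. For each $t$, form the list

$$x_n(t),\ x_n(t),\ x_{n-1}(t),\ x_{n-1}(t),\ \dots,\ x_0(t),\ x_0(t),$$

and keep its first $m+1$ entries, or all of them if there are fewer. Let $q_n(s,t,\cdot)$ be the Hermite interpolant of $\partial_uk(s,t,\cdot)$ at these nodes, and put

$$P_n(x)(s)=F(x_n)(s)+x(s)-x_n(s)-\int_T\int_{x_n(t)}^{x(t)}q_n(s,t,u)\,du\,dt .$$

With $\Gamma_n=F'(x_n)^{-1}$, the method is

$$y_n=x_n-\Gamma_nF(x_n),\qquad x_{n+1}=y_n-P_n'(y_n)^{-1}P_n(y_n)+\sigma_n . \tag{4}$$

It stops if $F(x_n)=0$. The constant $\sigma_n\in[0,\frac12\|y_n-x_n\|^4]$ is chosen so that iterates used together as nodes differ for almost every $t$. This excludes only countably many values. The operators $F'(x_l)$ and $F''(x_l)$ determine $\partial_uk$ and $\partial_u^2k$ at $(s,t,x_l(t))$ for almost every $t$. Hence $P_n$ is determined by the permitted data.

For $m=1$ we take $\sigma_n=0$. Then $P_n$ is the quadratic Taylor polynomial of $F$, and (4) is Super-Halley's method, written as two Newton steps on that polynomial (compare [5]). For every $m$, a step requires two linear solves.

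Assume that, for some $\gamma\ge1$,

$$\begin{aligned}
&\|\Gamma_0\|\le\beta,\qquad \|\Gamma_0F(x_0)\|\le\eta,\\
&\beta\,|\partial_u^{i+1}k|\le i!\,\gamma^i\quad(1\le i\le m),\\
&\beta\,|\partial_u^{m+1}k(s,t,u)-\partial_u^{m+1}k(s,t,u')|\le m!\,\gamma^{m+p}|u-u'|^p .
\end{aligned} \tag{5}$$

The last condition is omitted if $r=\infty$.

**Lemma 1.** *For $x\in\Omega$,*
$$\|\Gamma_0(P_n'(x)-F'(x))\|\le\prod_{i=0}^n(\gamma\|x-x_{n-i}\|)^{w_i}.$$

*Proof.* Fix $s,t$ and put $f=\partial_uk(s,t,\cdot)$. If there are at most $m$ nodes, the usual interpolation remainder gives the result. Otherwise the nodes are $\zeta_0,\dots,\zeta_m$, and

$$f(u)-q_n(u)=\big(f[\zeta_0,\dots,\zeta_{m-1},u]-f[\zeta_0,\dots,\zeta_m]\big)\prod_{i<m}(u-\zeta_i).$$

By the Hermite–Genocchi formula, the first factor has modulus at most $\beta^{-1}\gamma^{m+p}|u-\zeta_m|^p$. In the resulting bound, $|u-x_{n-i}(t)|$ has total exponent $w_i$. Integration over $t$ completes the proof. ∎

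## 3. Recurrence relations

Suppose that $0<\gamma\eta\le\frac19$ and $\overline B(x_0,\frac94\eta)\subset\Omega$. Define

$$d_0=\tfrac94\gamma\eta\le\tfrac14,\qquad d_{n+1}=d_n\prod_{i=0}^nd_{n-i}^{w_i}.$$

**Lemma 2.** *For all $n$, $\;d_n^4\le d_{n+1}\le d_n^2$ and $d_n\le d_0^{(\tau_r^n+1)/2}$.*

*Proof.* Since $w_0>1$, we have $d_{n+1}\le d_n^2$. Since the $w_i$ are nonincreasing, $\prod_{i=1}^nd_{n-i}^{w_i}\ge d_n/d_{n-1}\ge d_n$ for $n\ge1$. Together with $w_0\le2$, this gives $d_{n+1}\ge d_n^4$.

Put $\ell_n=\log d_n/\log d_0$, and assume that $2\ell_l\ge\tau_r^l+1$ for $l\le n$. By (2),

$$2\ell_{n+1}\ge\tau_r^{n+1}+1+w_0-\sum_{i>n}w_i\tau_r^{n-i}.$$

The last sum vanishes if $r\le3$, and otherwise it is at most $2/(\tau_r-1)\le1$. This completes the induction. ∎

Write $|x|=\gamma\|x\|$ for $x\in C(T)$. By (5), $\|\Gamma_0(F'(x)-F'(y))\|\le|x-y|$. The Kantorovich theorem [8, 12.6.2] therefore gives a zero $x^*$ with

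$$|x^*-x_0|\le1-\sqrt{1-2\gamma\eta}\le d_0/2 .$$

It is the only zero in $\Omega$ with $|x-x_0|<1+\sqrt{1-2\gamma\eta}$.

**Lemma 3.** *The iterates (4) are well defined, and $|x_n-x^*|\le d_n/2$.*

*Proof.* Assume this up to the index $n$, and put $d=d_n$. Since $|x_n-x_0|\le\frac14$, the inverse of $\Gamma_0F'(x_n)$ exists and has norm at most $\frac43$. Hence

$$|y_n-x^*|\le d^2/6\le d/24 .$$

On the segment $[x_n,y_n]$ we have $|x-x_n|\le\frac{13}{24}d$, and $|x-x_l|\le d_l$ for $l<n$. On this segment, Lemma 1 gives

$$\|\Gamma_0(P_n'(x)-F'(x))\|\le e:=\frac{13}{24}\,\frac{d_{n+1}}{d}\le\frac{13}{96}.$$

Also $|y_n-x_0|\le\frac{13}{96}$. So $\Gamma_0P_n'(y_n)$ has an inverse of norm at most $\frac{48}{35}$. Compare $P_n'(y_n)(y_n-x^*)-P_n(y_n)$ with the same expression for $F$. Since $P_n(x_n)=F(x_n)$, we obtain

$$|x_{n+1}-\sigma_n-x^*|\le\tfrac{48}{35}\Big(\tfrac12|y_n-x^*|^2+e\,|y_n-x^*|+e\,|y_n-x_n|\Big). \tag{6}$$

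By Lemma 2, this is at most $\frac{48}{35}(\frac1{72}+\frac{91}{288})d_{n+1}=\frac{19}{42}d_{n+1}$. Finally, $\gamma\sigma_n\le\frac12(\frac{13}{24}d)^4\le\frac1{21}d_{n+1}$. ∎

## 4. Convergence theorems

Lemmas 2 and 3 prove the following result. Its constants do not depend on $N$.

**Theorem 1.** *Let $k$ be of class $r$, where $2<r\le\infty$. Suppose that (5) holds with $\gamma\ge1$, that $\gamma\eta\le\frac19$, and that $\overline B(x_0,\frac94\eta)\subset\Omega$. Then the iterates (4) converge to a zero $x^*$, which is unique in $\Omega\cap B(x_0,(1+\sqrt{1-2\gamma\eta})/\gamma)$, and*

$$\|x_n-x^*\|\le\frac1{2\gamma}\Big(\frac94\gamma\eta\Big)^{(\tau_r^n+1)/2}.$$

Near a simple zero, $\beta$ and $\gamma$ can be chosen uniformly for small perturbations of the kernel, while $\eta$ is as small as we like. So $\tau_r$ is attainable.

In finite dimension the old values of $F$ can also be used. From now on, $x_{nj}$ denotes the $j$th coordinate of $x_n$.

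**Theorem 2.** *Let $N<\infty$ and $1<\lambda<\lambda_N$. There is a method that converges with R-order at least $\lambda$ to every simple zero of every analytic separable system, from all sufficiently close starting points. The required closeness is uniform under small perturbations of the system.*

*Proof.* Choose $K=MN$ so large that $\sum_{i=0}^Kv_i\lambda^{-i}>\lambda$. Let $\xi_n\in\mathbb R^N$ have $j$th coordinate $1$ if $j\equiv n\pmod N$, and $1/(2N)$ otherwise. Put $\eta=\|\Gamma_0F(x_0)\|$ and $h_n=\eta^{\lambda^{n-K-2}}$. For $1\le n\le K+1$, take $x_n=x_0+h_n\xi_n$.

For $n\ge K+1$, let $P_n$ be the separable polynomial map of degree at most $2K+2+M$ that agrees with $F$ to second order at $x_{n-K},\dots,x_n$. Use (4) with this $P_n$ and with $h_{n+1}\xi_{n+1}$ in place of $\sigma_n$.

Translate $x^*$ to $0$. We show by induction that $P_n$ exists and that $\|x_n-h_n\xi_n\|\le\varepsilon h_n$. Here $\varepsilon=\varepsilon(N,K)$ is small, and $\eta$ is then taken small. The bound is clear for $1\le n\le K+1$.

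Put $\pi_j(u)=\prod_{i=n-K}^n(u-x_{ij})^2$. The derivative conditions say that the $j$th partial derivative of $P_n-F$ has the form

$$\pi_j(u)\Big(\sum_{\mu<M}c_{j\mu}u^\mu+O(|u|^M)\Big).$$

The coefficients $c_{j\mu}$ are free. The remainder does not depend on them, being the Taylor remainder of a divided difference of $f_j'$.

The value at $x_n$ fixes the constant term of $P_n$. The value at $x_i$, for $n-K\le i<n$, requires the integrals of these derivatives from $x_{nj}$ to $x_{ij}$ to sum to zero over $j$. After division by $h_i^{2(n-i)+3}\prod_{n-K\le l<i}h_l^2$, this condition reads

$$\sum_{j}\sum_{\mu<M}h_i^\mu A_{ij\mu}c_{j\mu}=O(h_i^M). \tag{7}$$

For small $\varepsilon$ and $\eta$, the number $A_{ij\mu}$ is as close as we like to

$$\xi_{ij}^{\,\mu+2(n-i)+3}\prod_{n-K\le l<i}\xi_{lj}^2\ \int_0^1u^{\mu+2(n-i)}(1-u)^2\,du .$$

Fix $\mu$ and take the $N$ rows with $\mu N<n-i\le(\mu+1)N$. After scaling rows and columns, the limiting matrix has $1$ in the positions $j\equiv i$, and entries at most $1/(2N)$ elsewhere. It is therefore invertible.

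In the Laplace expansion of the determinant of (7), the term that pairs these rows with the degree $\mu$, for each $\mu$, dominates. Every other term is smaller by a factor $O(\max_i h_{i+1}/h_i)$. So (7) is uniquely solvable.

In Cramer's rule, a column of degree $\mu$ is replaced by one of degree $M$. In the largest possible product of powers, this raises by one the exponent of each $h_{n-\nu N}$ with $\mu<\nu\le M$. Hence $c_{j\mu}=O(\prod_{\nu=\mu+1}^Mh_{n-\nu N})$. On the segment $[x_n,y_n]$ we obtain

$$\|P_n'-F'\|=O\Big(h_n^{-1}\prod_{i=0}^Kh_{n-i}^{v_i}\Big).$$

As in (6),

$$\|x_{n+1}-h_{n+1}\xi_{n+1}\|=O\Big(h_n^4+\prod_{i=0}^Kh_{n-i}^{v_i}\Big).$$

Both terms are powers of $h_n$ with exponents greater than $\lambda$. So the right side is at most $\varepsilon h_{n+1}$ for small $\eta$. The constants depend on $F$ only through bounds for $F'(x^*)^{-1}$ and for finitely many derivatives. ∎

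## 5. Upper bounds for the order

Fix a kernel $k_0$ of class $r$ whose operator has a simple zero $z_0\in\Omega$. As in [1], we move the zero after each step by a perturbation that the earlier evaluations cannot detect.

For a continuous function $g(t,u)$ of class $r$, put $\Phi_g(x)=\int_Tg(t,x(t))\,dt$. Call $g$ *invisible* at $x$ if $\Phi_g(x)=0$ and both $\partial_ug$ and $\partial_u^2g$ vanish at every point $(t,x(t))$. Adding $\psi(s)g(t,u)$ to a kernel then leaves $F(x)$, $F'(x)$ and $F''(x)$ unchanged.

Let $\delta>0$ be small, and put $\rho_0=\delta$ and $g_0=1$. A *strategy* is a rule that produces $z_{n+1}$, $g_{n+1}$ and $\rho_{n+1}>0$ from arbitrary $x_0,\dots,x_n\in\Omega$, such that:

- **(S1)** $\rho_{n+1}\le\rho_n/8$, $\;\|z_{n+1}-z_n\|\le6\rho_n$, and $\|z_{n+1}-x_n\|\ge2\rho_n$.
- **(S2)** $g_{n+1}$ is invisible at $x_0,\dots,x_n$, $\;\|g_{n+1}\|_{(r)}\le1$, and $|\Phi_{g_{n+1}}(z_{n+1})|\ge2^{n+1}\rho_{n+1}/\delta$.

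**Lemma 4.** *Given a strategy, a method and a starting point, there is a kernel $k$ with $\|k-k_0\|_{(r)}=O(\delta)$ and a zero $x^*$ within $7\delta$ of $z_0$, for which the iterates satisfy $\|x_n-x^*\|\ge\rho_n$ for all $n$.*

*Proof.* Suppose that the operator $F_n$, with kernel $k_n$, vanishes at $z_n$. Let $x_n$ be the $n$th iterate of the method for $F_n$, and apply the strategy. Since $|\partial_ug_n|\le1$, we have $|\Phi_{g_n}(z_{n+1})|\ge2^{n-1}\rho_n/\delta$. Put

$$\psi_n=F_n(z_{n+1})/\Phi_{g_n}(z_{n+1}),\qquad k_{n+1}=k_n+\psi_n(s)g_n(t,u).$$

Then $F_{n+1}(z_{n+1})=0$, and the data at $x_0,\dots,x_{n-1}$ are unchanged.

As long as the total perturbation is at most $1$, the operator $F_n$ has Lipschitz constant at most $L=2+\sup|\partial_uk_0|$. Thus $\|\psi_n\|\le12L\delta\,2^{-n}$, and the total perturbation is at most $24L\delta\le1$. The limit operator has the iterates $x_n$ and the zero $x^*=\lim z_n$. The stated distances follow from (S1). ∎

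### 5.1. Large dimension

**Theorem 3.** *Let $2<r\le\infty$ and $(r-1)/2\le N\le\infty$. For every method and starting point there are arbitrarily small perturbations of $k_0$ whose perturbed zero satisfies $\|x_n-x^*\|\ge\exp(-C\tau_r^n)$ for some $C$ and all $n$.*

*Proof.* We construct a strategy.

*Separating the zero from the iterates.* Let $\phi:\mathbb R\to[-1,1]$ be continuous, equal to $1$ on $[0,\infty)$ and to $-1$ on $(-\infty,-\varepsilon]$. Put $\tilde z_n=z_n+5\rho_n\phi(z_n-x_n)$. Choose $\varepsilon$ so small that the open set

$$E_n=\{t:|\tilde z_n(t)-x_n(t)|>4\rho_n\}$$

has measure at least $1-2^{-n-2}$, and equals $T$ if $T$ is finite. We shall choose $z_{n+1}$ within $\rho_n$ of $\tilde z_n$. Then $E=\bigcap_{l\le n}E_l$ has measure at least $\frac12$, and

$$|\tilde z_n(t)-x_l(t)|>2\rho_l\qquad(t\in E,\ l\le n). \tag{8}$$

*The derivative conditions.* Suppose first that $r<\infty$. Put $\kappa=\lceil(r-1)/2\rceil-1$, and call an index $l\le n$ *recent* if $l>n-\kappa$. Let $h=\rho_{n-\kappa}$, or $h=1$ if $n<\kappa$. Fix smooth nonnegative functions $\chi_0$ and $\chi_1\not\equiv0$ supported in $(-2,2)$, with $\chi_0=1$ and $\chi_1=0$ on $[-1,1]$. Define

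$$\Pi_t(y)=\prod_{l\text{ recent}}\tanh^2\Big(y-\frac{x_l(t)-\tilde z_n(t)}h\Big),$$

$$G(t,u)=h^r\int_{-\infty}^{(u-\tilde z_n(t))/h}\Pi_t(y)\big(\chi_0(y)-A(t)\chi_1(y)\big)\,dy ,$$

where $A(t)$ makes the integral over $\mathbb R$ vanish. The function $\Pi_t$ has at most $\kappa$ factors, so $\int\Pi_t\chi_1$ is uniformly bounded below. Hence $A$ is bounded, and $\|G\|_{(r)}\le C$. By (8), for $t\in E$ the function $G(t,\cdot)$ vanishes near every $x_l(t)$ with $l$ not recent.

If $r=N=\infty$, call every $l\le n$ recent and take

$$G(t,u)=\int_{\tilde z_n(t)}^u\prod_{l\le n}(y-x_l(t))^2\,dy .$$

In both cases $\|G\|_{(r)}\le C^{n+1}$, and $\partial_uG$ and $\partial_u^2G$ vanish at the recent nodes. Moreover, (8) gives

$$\partial_uG(t,u)\ge C^{-1}\prod_{i=0}^n\rho_{n-i}^{w_i}\qquad(t\in E,\ |u-\tilde z_n(t)|\le\rho_n). \tag{9}$$

*The value conditions.* Choose continuous functions $b_j:T\to[0,1]$ with disjoint supports in $E$ and with $\int b_j^2\ge C^{-n-1}$. Take one more of them than there are recent indices, which is possible since $N\ge(r-1)/2$. There are coefficients with $\max|c_j|=1$ such that $g=\sum_jc_jb_jG$ satisfies $\Phi_g(x_l)=0$ for all recent $l$. Then $g$ is invisible at $x_0,\dots,x_n$.

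Take $j$ with $|c_j|=1$, and compare the values of $\Phi_g$ at $\tilde z_n$ and at $\tilde z_n+\rho_nb_j$. By (9), one of these two points, which we call $z_{n+1}$, satisfies

$$|\Phi_g(z_{n+1})|/\|g\|_{(r)}\ge C^{-n-1}\rho_n\prod_{i=0}^n\rho_{n-i}^{w_i}$$

with a larger constant $C\ge1$. Normalize $g$, and let $\rho_{n+1}$ be $\delta2^{-n-1}$ times the right side. This is a strategy.

The numbers $a_n=-\log\rho_n$ satisfy $a_{n+1}=a_n+\sum_{i\le n}w_ia_{n-i}+O(n+1)$. By (2), the increments of $\max_{l\le n}a_l\tau_r^{-l}$ are $O((n+1)\tau_r^{-n})$, so this maximum is bounded. Lemma 4 finishes the proof. ∎

### 5.2. Analytic systems in every dimension

**Theorem 4.** *Let $r=\infty$ and $N<\infty$. For every method and starting point there are arbitrarily small perturbations of $k_0$ whose perturbed zero satisfies $\|x_n-x^*\|\ge\exp(-C(n+1)\lambda_N^n)$ for some $C$ and all $n$.*

The strategy records how badly each iterate is placed. We show that the accuracy lost in this way outweighs whatever the method gains from it later. A very badly placed iterate loses enough to pay for restarting the construction. The next lemma removes the points that precede a restart.

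**Lemma 5.** *There is a constant $C_1=C_1(J)$ with the following property. Let $c\in J$, $0<\rho\le1$ and $1\le d\le D$. Let $H$ be monic of degree at most $D$, with all its zeros in $J$ at distance at least $\rho$ from $c$. Let $\Delta$ be the complex disc with centre $c$ and radius $e^{-C_1D^2}\rho$. For $\zeta_0,\dots,\zeta_d\in\Delta$ there is a polynomial $G$, divisible by $H$, such that*

$$G(\zeta_0)=0,\qquad G'(u)=\omega(u,\zeta)\prod_{i=1}^d(u-\zeta_i),\qquad\|G\|_{(\infty)}\le\frac{e^{C_1D^2}}{|H(c)|}.$$

*The function $\omega$ is holomorphic on $\Delta^{d+2}$, is real for real arguments, and satisfies $|\omega-1|\le\frac12$ there.*

*Proof.* Take $G=H\,(u-\zeta_0)\,h/((d+1)H(c))$, where $h$ is monic of degree $d$. Scale so that $c=0$ and $\rho=1$.

Divisibility of $G'$ by the product is a system of $d$ linear equations for the lower coefficients of $h$. The entries of this system are polynomials in $\zeta$, bounded by $e^{CD}$ on the unit polydisc. At $\zeta=0$, after multiplication by $d+1$, its matrix is triangular with diagonal $1,\dots,d$. There the solution is $h=u^d$, and $\omega(0,0)=1$.

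By Cauchy's estimates, the determinant has modulus at least $\frac12$ on a polydisc of radius $e^{-CD^2}$. On that polydisc, Cramer's rule bounds the coefficients of $h$ and $\omega$ by $e^{CD^2}$. Shrinking the polydisc by another such factor gives $|\omega-1|\le\frac12$. Since $\rho\le1$, undoing the scaling does not increase the coefficients of $h$ in powers of $u-c$. This gives the bound for $G$. ∎

**The strategy.** Write

$$\lambda=\lambda_N,\quad\rho_n=e^{-a_n},\quad a_0=A=\log(1/\delta),\quad\Sigma_n=\sum_{l\le n}a_l,\quad L_n=\sum_{i=0}^nv_ia_{n-i}.$$

The number $A$ is chosen large after all other constants have been fixed. Given $x_n$, define

$$R_{nj}=|x_{nj}-z_{nj}|+\rho_n,\qquad \max_jR_{nj}=\rho_ne^{\varepsilon_n}.$$

Thus $\varepsilon_n\ge0$ measures how badly $x_n$ is placed.

Let $Q_n$ be the cube of points whose $j$th coordinate lies at distance between $2\rho_n$ and $3\rho_n$ from $z_{nj}$, on the side away from $x_{nj}$. We always choose $z_{n+1}\in Q_n$. Then

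$$R_{lj}\le|z_{nj}-x_{lj}|\le4R_{lj}\qquad(l<n). \tag{10}$$

There are three kinds of steps.

- **(a)** If $n$ is $0$ or a power of $2$, put $U_n=3\Sigma_n$. The step is a *restart*.
- **(b)** Otherwise, if $3\varepsilon_n>\Sigma_{n-1}+\frac25\Sigma_n$, put $U_n=B_n:=a_n+\frac85\Sigma_n$. This step is also a restart.
- **(c)** Any other step is *regular*. Put $U_n=\max\{B_n,Y_n\}$, where $Y_n$ is defined in (16) below. The step is a restart if $B_n\ge Y_n$.

In all cases set

$$a_{n+1}=U_n+2A(n+1)^3 .$$

Then (S1) holds. For (S2), it suffices to find $g$ invisible at $x_0,\dots,x_n$ with

$$|\Phi_g(z_{n+1})|/\|g\|_{(\infty)}\ge\exp\big(-U_n-C(n+1)^3\big). \tag{11}$$

In cases (a) and (b), choose any $z_{n+1}\in Q_n$ and a coordinate $j$ for which $R_{nj}$ is largest. Take $g(j,u)=\prod_{l\le n}(u-x_{lj})^3$, and $g=0$ in the other coordinates. By (10), $|g(j,z_{n+1,j})|\ge\exp(3\varepsilon_n-3\Sigma_n)$. This proves (11) in these two cases.

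**Regular steps.** Let $b$ be the last restart before the regular step $l$. Then $b<l<2b$, and the steps $b+1,\dots,l$ are all regular. Put $S_l=\sum_{b<i\le l}\varepsilon_i$, with $S_b=0$.

Every step satisfies $a_{n+1}\ge B_n$, that is, $\Sigma_{n+1}\ge\frac{18}5\Sigma_n-\Sigma_{n-1}$. By induction, $\Sigma_{n+1}\ge\frac{13}4\Sigma_n$. Regular steps therefore have $\varepsilon_i\le\frac{46}{195}\Sigma_i$, and so $S_l\le\frac{46}{135}\Sigma_l$. Also $a_l-a_{l-1}\ge\frac5{13}\Sigma_l$. It follows that

$$\rho_le^{S_l}/\rho_{l-1}\le e^{-\Sigma_l/25}\le\exp(-3^lA/25). \tag{12}$$

For large $A$, this is smaller than any prescribed bound of the form $e^{-Cb^3}$.

A *column* is a pair $(j,\mu)$ with $1\le j\le N$ and $0\le\mu<b$. For $b<n<2b$, apply Lemma 5 with

$$H=\prod_{i\le b}(u-x_{ij})^3,\qquad c=z_{b+1,j},\qquad\rho=\rho_b,\qquad D=6b .$$

We obtain polynomials $G_{j\mu}$, divisible by $H$, with

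$$G_{j\mu}(x_{nj})=0,\qquad G_{j\mu}'(u)=\omega\,(u-x_{nj})^\mu\prod_{b<i\le n}(u-x_{ij})^2 .$$

For $l\le n<2b$ and $z\in Q_l$, replace the future points $x_{l+1},\dots,x_n$ in this construction by $z$. By (12), all the nodes then lie well inside the disc of Lemma 5. Let $M_l^n(z)$ be the matrix with entries

$$G_{j\mu}(x_{ij})-G_{j\mu}(z_j),$$

whose rows are indexed by $b<i\le l$ and whose columns are the pairs $(j,\mu)$. Give this entry the *weight*

$$R_{ij}^{\,\mu+2(n-i)+3}\prod_{b<i'<i}R_{i'j}^2 . \tag{13}$$

For a set $\mathcal C$ of $l-b$ columns, let $W_l^n(\mathcal C)$ be the largest product of weights over all bijections from the rows to $\mathcal C$.

**Lemma 6.** *There is a constant $C_2=C_2(N,J)$ such that, for large $A$, the points $z_{l+1}\in Q_l$ can be chosen successively to satisfy*

$$|\det M_l^n(z_{l+1})_{\mathcal C}|\ge\Lambda^{b-l}e^{-S_l}W_l^n(\mathcal C),\qquad\Lambda=e^{C_2b^2}, \tag{14}$$

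*for every $n$ with $l\le n<2b$ and every $\mathcal C$.*

*Proof.* Here $\lesssim$ and $\asymp$ allow factors $e^{Cb^2}$, with $C$ independent of $A$ and $C_2$. We use induction on $l$, starting from the empty determinant at $l=b$.

We first estimate the entries by writing them as integrals of $G_{j\mu}'$. By (10) and (12), each entry is at most $C^b$ times its weight. For a row $i<l$, this remains true when $z_j,x_{lj},\dots,x_{nj}$ vary in a complex disc of radius $e^{-Cb^2}\rho_{l-1}$ about $z_{lj}$. Cauchy's estimates give:

- **(i)** In rows $i<l$, the derivatives of an entry in these variables are $\lesssim$ its weight divided by $\rho_{l-1}$.

In row $l$, substitute $u=z_j+\theta(x_{lj}-z_j)$. The entry becomes $\pm(x_{lj}-z_j)^{\mu+2(n-l)+3}I$, where $I$ is the integral of a nonnegative function over $0\le\theta\le1$. We have $I\asymp\prod_{b<i<l}R_{ij}^2$, and Cauchy's estimates give $|\partial I/\partial z_j|\lesssim I/\rho_{l-1}$. By (12), the derivative of the power dominates. Hence:

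- **(ii)** In row $l$, the derivative of an entry in $z_j$ has modulus $\asymp$ its weight divided by $R_{lj}$.

Fix $n$ and $\mathcal C$, and put $W=W_l^n(\mathcal C)$. Suppose that an optimal bijection sends row $l$ to $(j,\mu)$. In any bijection, if row $l$ has a higher degree than an older row $i$ in the same coordinate $j$, exchanging their columns multiplies the product by at least $R_{ij}/R_{lj}\ge\rho_{l-1}/R_{lj}$. So $\mu$ is the least degree in $\mathcal C$ for the coordinate $j$. Moreover, a bijection sending row $l$ to another column $(j,\mu')$ has product at most $WR_{lj}/\rho_{l-1}$.

Let $\mathcal C'=\mathcal C\setminus\{(j,\mu)\}$. By (i), the minor complementary to the entry in row $l$ and column $(j,\mu)$ differs from $\det M_{l-1}^n(z_l)_{\mathcal C'}$ by

$$\lesssim W_{l-1}^n(\mathcal C')\,\rho_le^{\varepsilon_l}/\rho_{l-1}.$$

By (12), it is therefore at least half the lower bound given by the induction hypothesis.

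Now differentiate $\det M_l^n(z)_{\mathcal C}$ in $z_j$. By (ii), the derivative of that entry contributes a term of modulus $\gtrsim\Lambda^{b-l+1}e^{-S_{l-1}}W/R_{lj}$. By (i), (ii) and the exchange argument, all other terms together are $\lesssim W/\rho_{l-1}$. They are negligible by (12). Thus, throughout $Q_l$,

$$\Big|\frac{\partial}{\partial z_j}\det M_l^n(z)_{\mathcal C}\Big|\gtrsim\Lambda^{b-l+1}e^{-S_l}W/\rho_l .$$

The cube $Q_l$ has side $\rho_l$. So the proportion of it on which (14) fails is $\lesssim\Lambda^{-1}$. There are at most $b2^{Nb}$ pairs $(n,\mathcal C)$. For large $C_2$, some point of $Q_l$ satisfies all the inequalities. ∎

*Proof of Theorem 4.* Let $n$ be regular, and choose $z_{n+1}$ by Lemma 6. Put $W_n=\max_{\mathcal C}W_n^n(\mathcal C)$, with $W_b=1$, and define

$$V_n=\log W_n+\sum_{b<i\le n}\Big(\Big\lfloor\frac{n-i}N\Big\rfloor+4(n-i)+3\Big)a_i,\qquad V_b=0 .$$

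One admissible bijection gives row $i$ the degree $\lfloor(n-i)/N\rfloor$ and gives row $n$ a coordinate with largest $R_{nj}$. Since $R_{ij}\ge\rho_i$, it shows that

$$V_n\ge3\varepsilon_n . \tag{15}$$

Take a set $\mathcal C$ attaining $W_n$. In $M_n^n(z_{n+1})_{\mathcal C}$, subtract the last row from the others. Row $i<n$ now has entries $G_{j\mu}(x_{ij})$, and the last row has entries $-G_{j\mu}(z_{n+1,j})$. Let $c_{j\mu}$ be the cofactors of the last row, and put

$$g(j,u)=\sum_{\mu:\,(j,\mu)\in\mathcal C}c_{j\mu}G_{j\mu}(u).$$

This function is invisible at $x_0,\dots,x_n$, and $N|\Phi_g(z_{n+1})|$ is the modulus of the determinant.

The weight (13) for the index $n$ is $R_{ij}^2$ times the weight for $n-1$. Also $\|G_{j\mu}\|_{(\infty)}\le e^{Cb^2+3\Sigma_b}$. Hence

$$\|g\|_{(\infty)}\le e^{Cb^2+3\Sigma_b+2S_{n-1}}\,W_{n-1}\prod_{b<i<n}\rho_i^2 .$$

Divide (14) by this bound, and insert the definitions of $V_n$ and $V_{n-1}$. The resulting coefficient of $a_i$, for $b<i\le n$, is $v_{n-i}$. For $i\le b$ it is $3\le v_{n-i}+1$. Thus (11) holds with $U_n$ replaced by

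$$Y_n=L_n+\Sigma_b-V_n+V_{n-1}+S_n+2S_{n-1}. \tag{16}$$

Since $U_n\ge Y_n$, the strategy is complete.

It remains to bound $a_n$. Let $b$ be a restart, and suppose that $b+1,\dots,e$ are not restarts. By (15) and (16),

$$\sum_{n=b+1}^e\lambda^{-n}(U_n-L_n)\le\frac{\lambda^{-b}\Sigma_b}{\lambda-1}+\Big(\frac{\lambda+2}{\lambda-1}-\frac{3(\lambda-1)}\lambda\Big)\sum_{n=b+1}^e\lambda^{-n}\varepsilon_n .$$

Since $\lambda>2+\sqrt3$, we have $2\lambda^2-8\lambda+3>0$, so the bracket is negative. Also $1/(\lambda-1)<\frac25$. The sum is therefore at most $\frac25\lambda^{-b}\Sigma_b$.

At a restart of kind (b) or (c), we have $U_b-L_b\le-\frac25\Sigma_b$, which cancels this amount. At a restart of kind (a), we have $U_b-L_b\le\Sigma_b$. On the other hand, (3) gives

$$\sum_{l=0}^n\lambda^{-l}(a_{l+1}-L_l)\ge\lambda^{-n}a_{n+1}-\lambda a_0 .$$

Put $\alpha_n=\max_{l\le n}\lambda^{-l}a_l$. Combining these inequalities, and using $\lambda^{-b}\Sigma_b\le\alpha_b\lambda/(\lambda-1)$, we obtain

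$$\alpha_{n+1}\le CA+\sum_{b\le n,\ b\in\{0,1,2,4,8,\dots\}}\alpha_b .$$

The right side at most doubles at each of these values of $b$. Hence $\alpha_n=O(n+1)$, and Lemma 4 applies. ∎

Theorems 1 and 3 prove the first part of the main theorem. Theorems 2 and 4 prove the second.

## 6. Examples

**Example 1.** Consider the equation in [9, Example 2],

$$x(s)=1+\frac14\int_0^1\frac{s}{s+t}\,x(t)^{11/5}\,dt .$$

Take $J=(\frac12,2)$. At the constant function $1$ we may use $\beta=1.62$ and $\eta=0.281$, and $\|F''\|\le0.53$ on $\Omega$. The Kantorovich theorem gives a simple zero within $0.33$ of this function. The kernel is analytic in $u$ on a neighbourhood of $\overline J$. After finitely many Newton steps, Theorem 1 applies with $r=\infty$ and gives the R-order $2+\sqrt3$. The order obtained for this example in [9] is $2.2$.

**Example 2.** Most of the gain needs little memory. With $m=3$ and $p=1$, method (4) uses one earlier iterate and has R-order at least $(3+\sqrt{17})/2=3.561\ldots$ With $m=5$ and $p=1$, it uses two and has R-order at least $\tau_7\approx3.69$.

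**Example 3.** The discretized boundary value problem in [9, Example 3] is an analytic separable system in nine unknowns. By (2) and (3), $\lambda_9-\tau_\infty\le1/(\tau_\infty^9-1)<10^{-5}$. So on this class of systems, (4) is within $10^{-5}$ of the maximal order.

## 7. Conclusions

We have found the maximal R-order obtainable from the evaluations of Super-Halley's method for analytic separable systems in every dimension, for Urysohn equations of every smoothness $r>2$, and for separable systems of finite smoothness with $N\ge(r-1)/2$. For $2<r\le3$, Super-Halley's method itself attains it. For $r>3$, memory gives a higher order with no additional evaluations or linear solves.

The upper bounds concern deterministic methods and whole classes of equations, so a particular equation with further structure may be solved faster. On $[0,1]$, the perturbations in Theorem 3 are continuous in $s$ and $t$, and no bound is claimed when smoothness in those variables is also prescribed. We have not determined the maximal order for finite $r>2N+1$, or whether the supremum $\lambda_N$ is attained for every $N$.
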